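# Exact Minimax Strategies for Prediction and Data Compression When the Model Is Unknown

Claude

*Autonomous unpublished manuscript*

***Abstract*—Liang and Barron found the exact minimax Kullback–Leibler risk for prediction in a known location, scale, or regression model, and posed the corresponding problem for a list of models. We show that when the models are sufficiently different from one another, a single procedure attains the exact minimax risk of every one of them. The list may be exponentially long in the dimension. For independent location and scale components the sufficient condition does not depend on the error densities, and no moments or smoothness are assumed. The proof replaces Kraft's inequality by an operator inequality. Normal regression with general designs is also treated. For normal means we obtain one sequential code that is minimax for all models at all sample sizes, and we find the sharp exponential growth rate for the number of orthogonal models that can be served without loss.**

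***Index Terms*—Haar measure, Kraft inequality, Kullback–Leibler divergence, minimax risk, model averaging, predictive density estimation, Stein effect, twice-universal coding.**

## I. Introduction

Suppose that a sample $Y=(Y_1,\dots,Y_m)$ has been seen and that a density $q(\tilde y|y)$ is to be issued for the next $n$ observations $\tilde Y$. Put $N=m+n$. A finite list $\Gamma$ of models is under consideration. Model $\gamma$ has densities $p_\gamma(y,\tilde y|\theta)$, $\theta\in\Theta_\gamma$, and in it the procedure $q$ has Kullback–Leibler risk

$$R_\gamma(\theta,q)=\mathbb E_{\gamma,\theta}\log\frac{p_\gamma(\tilde Y|Y,\theta)}{q(\tilde Y|Y)} .$$

Logarithms are natural. A procedure may integrate to less than one, since normalizing it only lowers its risk.

Liang and Barron [20] determined the minimax risk $R_\gamma=\inf_q\sup_\theta R_\gamma(\theta,q)$ for location, scale, and regression models. It is attained by the generalized Bayes rule $q_\gamma^*$ whose prior is uniform in location and log-scale. To use this rule one must know $\gamma$. Their paper closes by proposing the problem

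$$\tau=\inf_q\ \max_{\gamma\in\Gamma}\ \sup_{\theta\in\Theta_\gamma}\{R_\gamma(\theta,q)-R_\gamma\}.\tag{1}$$

We call $\tau$ the *price* of the list. Averaging the $q^*_\gamma$ shows that $0\le\tau\le\log|\Gamma|$.

We strengthen the theorem of [20] by showing that, for a broad class of lists, its exact risk is attained without knowledge of $\gamma$. That is, $\tau=0$ and the infimum is achieved. In the main result each observation has $d$ independent components from arbitrary location or scale families. A model is a set $\gamma\subset\{1,\dots,d\}$ naming the components whose parameters are unknown. We prove that $\tau=0$ whenever

$$\sum_{\gamma'\ne\gamma}e^{-\delta|\gamma\setminus\gamma'|/18}\le\frac{\delta}{100}\quad\text{for every }\gamma\in\Gamma,\qquad \delta=\frac nN .\tag{2}$$

For a list of one model the condition is empty, and the statement is the minimax theorem of [20] for independent errors. For $n\ge m$ it admits lists of size exponential in $d$. Some separation of the models is needed, since already for normal means a nested pair has a positive price.

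### A. Density Estimation

Later work extended the minimax theorem to restricted parameter sets [17] and further developed the optimality of right invariant priors [3]. Another line of work improves on $q^*_\gamma$ inside a single model. Komaki [15] and George, Liang, and Xu [9] did this for normal means in dimension three or more, and Kobayashi and Komaki [14] did it for regression. Brown, George, and Xu [5] showed that no improvement exists in dimensions one and two. Such improvements cannot lower the maximum risk. Here they are spent on the cost of not knowing the model.

The closest technical precedent is the work of Li and Komaki [19]. For a single Gamma or shifted exponential model, they obtain domination from Jensen's inequality and the potential of a random walk that links the observed and the combined statistics. The connection between transience and improvement goes back to Brown [4] and Eaton [7]. Our operator for a single model is of the same kind. The new steps are to add the operators of different models on a common Hilbert space, and to bound the sum uniformly over error densities.

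### B. Data Compression

The risk is also the expected redundancy of a code for $\tilde Y$ given $Y$. A twice-universal code [22], [1] serves all models at once by adding to the redundancy of model $\gamma$ a length $L(\gamma)$, where $\sum_\gamma e^{-L(\gamma)}\le1$. We show that the weaker requirement $\sum_\gamma e^{-L(\gamma)}K_\gamma\le I$ is enough, for certain operators $0\le K_\gamma\le I$. Under (2) it holds with every $L(\gamma)$ equal to zero.

### C. Model Selection

Multiple shrinkage rules [8], [9] gain near each of several subspaces, but the minimax value they guarantee is that of the whole space. The oracle inequalities of Leung and Barron [18] compare a mixture of regressions with the best model, up to a positive remainder. Bickel [2] studied the trade-off between the risks in a nested pair of models. We know of no earlier result that gives the exact value of (1) for lists such as those considered here.

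Section II gives the operator inequality and the procedure it defines. Section III proves the main result. Section IV treats normal regression and, for normal means, removes all dependence on $m$ and $n$. Section V gives converses, including the sharp exponent for orthogonal models. Section VI lists what remains open, and two appendices hold standard auxiliary arguments.

## II. Model Averaging Strategies

Give model $\gamma$ a $\sigma$-finite prior $\nu_\gamma$, and write

$$\mu_\gamma(y,\tilde y)=\int p_\gamma(y,\tilde y|\theta)\,\nu_\gamma(d\theta),\qquad \mu_\gamma(y)=\int\mu_\gamma(y,\tilde y)\,d\tilde y,\qquad q_\gamma^*(\tilde y|y)=\frac{\mu_\gamma(y,\tilde y)}{\mu_\gamma(y)} .$$

Assume that $\mu_\gamma(y)<\infty$ almost everywhere, and that $\mu_\gamma(Y,\tilde Y)>0$ almost surely under each $\theta\in\Theta_\gamma$. Let $T_\gamma=T_\gamma(Y,\tilde Y)$ be a sufficient statistic for model $\gamma$, so that the conditional law of the data given $T_\gamma$ is free of $\theta$.

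For a function $h(y)$ that is nonnegative or square integrable, put

$$F_\gamma=\frac{h}{\sqrt{\mu_\gamma(y)}},\qquad \bar F_\gamma=\mathbb E_\gamma[F_\gamma(Y)\mid T_\gamma],\qquad (K_\gamma h)(y)=\sqrt{\mu_\gamma(y)}\int\bar F_\gamma(y,\tilde y)\,q^*_\gamma(\tilde y|y)\,d\tilde y .$$

Both $F_\gamma$ and $K_\gamma h$ are set to zero where $\mu_\gamma(y)=0$. Apart from the factors $\sqrt{\mu_\gamma}$, this is the transition operator of a Markov chain. The chain completes the sample using $q_\gamma^*$ and then redraws $Y$ given $T_\gamma$. Conditioning on $T_\gamma$ under each $\theta$ and integrating over $\theta$ gives

$$\langle h',K_\gamma h\rangle=\iint\bar F'_\gamma\,\bar F_\gamma\,\mu_\gamma(y,\tilde y)\,dy\,d\tilde y.\tag{3}$$

Hence $K_\gamma$ is self-adjoint on $L^2(dy)$, and $0\le K_\gamma\le I$ by Jensen's inequality. It also maps nonnegative functions to nonnegative functions.

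*Theorem 1 (Operator Kraft Inequality):* If $\sum_\gamma e^{-L(\gamma)}K_\gamma\le I$, then there is a procedure $q$ such that for all $\gamma$ and all $\theta\in\Theta_\gamma$,

$$\mathbb E_{\gamma,\theta}\frac{q^*_\gamma(\tilde Y|Y)}{q(\tilde Y|Y)}\le e^{L(\gamma)},\qquad R_\gamma(\theta,q)\le R_\gamma(\theta,q^*_\gamma)+L(\gamma).\tag{4}$$

*Proof:* Write $A=\sum_\gamma e^{-L(\gamma)}K_\gamma$. Suppose that $0<h<\infty$ and $Ah\le\lambda h$ almost everywhere. Define

$$q_\lambda(\tilde y|y)=\frac1\lambda\sum_{\gamma:\ \mu_\gamma(y)>0}e^{-L(\gamma)}\,q_\gamma^*(\tilde y|y)\,\frac{\bar F_\gamma(y,\tilde y)}{F_\gamma(y)} .\tag{5}$$

Its integral over $\tilde y$ is $Ah/(\lambda h)\le1$. Under model $\gamma$ we have $0<\bar F_\gamma<\infty$ almost surely. Keeping only the term $\gamma$ and conditioning on $T_\gamma$, we get

$$\mathbb E_{\gamma,\theta}[q^*_\gamma/q_\lambda]\le\lambda e^{L(\gamma)}\,\mathbb E_{\gamma,\theta}[F_\gamma/\bar F_\gamma]=\lambda e^{L(\gamma)} .$$

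For each $\lambda>1$ a suitable function is $h=\sum_{t\ge0}\lambda^{-t}A^th_0$, with $h_0$ any positive element of $L^2$. Let $\lambda\downarrow1$ and apply Lemma 4 of Appendix A to get the first inequality in (4). The second follows by Jensen's inequality. ∎

The rule (5) is a model average with weights proportional to $e^{-L(\gamma)}K_\gamma h(y)$. When $L=0$, (4) also shows that the code based on $q$ exceeds the code based on $q^*_\gamma$ by $b$ nats with probability at most $e^{-b}$.

The operator inequality can be checked one pair of models at a time.

*Lemma 1:* Let $H_\gamma$ be a closed subspace containing the range of $K_\gamma$. For $\gamma'\ne\gamma$, let $C_{\gamma\gamma'}:H_\gamma\to L^2$ be bounded operators such that

$$\langle u,u'\rangle=\langle C_{\gamma\gamma'}u,\,C_{\gamma'\gamma}u'\rangle\qquad(u\in H_\gamma,\ u'\in H_{\gamma'}).$$

Put $\zeta(\gamma,\gamma')=\sum_{t\ge1}\|C_{\gamma\gamma'}K_\gamma^tC_{\gamma\gamma'}^*\|$. If $\sum_{\gamma'\neq\gamma}\zeta(\gamma,\gamma')\le1$ for every $\gamma$, then $\sum_\gamma K_\gamma\le I$.

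*Proof:* We start with the Birman–Schwinger argument [21]. If $0\le K\le I$, $C$ is bounded, and $0<s<1$, then

$$\|CK^{1/2}(I-sK)^{-1/2}\|^2=\Big\|\sum_{t\ge1}s^{t-1}CK^tC^*\Big\| .$$

Apply the operator on the left to $(I-sK)^{1/2}v$ and let $s\uparrow1$. This gives

$$\|CK^{1/2}v\|^2\le\Big(\sum_{t\ge1}\|CK^tC^*\|\Big)\langle v,(I-K)v\rangle\tag{6}$$

whenever the series converges.

For a tuple $v=(v_\gamma)$ let $u_\gamma=K_\gamma^{1/2}v_\gamma\in H_\gamma$ and $Bv=\sum_\gamma u_\gamma$. We have $2\langle u_\gamma,u_{\gamma'}\rangle\le\|C_{\gamma\gamma'}u_\gamma\|^2+\|C_{\gamma'\gamma}u_{\gamma'}\|^2$. So (6) yields

$$\|Bv\|^2\le\sum_\gamma\Big[\langle v_\gamma,K_\gamma v_\gamma\rangle+\sum_{\gamma'\ne\gamma}\zeta(\gamma,\gamma')\langle v_\gamma,(I-K_\gamma)v_\gamma\rangle\Big]\le\sum_\gamma\|v_\gamma\|^2 .\tag{7}$$

Therefore $\sum_\gamma K_\gamma=BB^*\le I$. ∎

## III. Minimax Strategies for Location and Scale Families

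The observations are now independent and identically distributed, and each has $d$ independent components. Component $i$ equals $\theta_iZ$, where the error $Z$ has a known density on $\mathbb R^{\ell_i}$ and $\theta_i$ belongs to a group $G_i$ of one of the following types.

1) *Location:* $z\mapsto z+b$, with prior $db$.
2) *Scale:* $z\mapsto\sigma z$ for real $\sigma\ne0$, with prior $d\sigma/|\sigma|$.
3) *Location and scale:* $z\mapsto\sigma z+b$, with prior $db\,d\sigma/|\sigma|$.

Each prior is a right Haar measure. Types and error densities may vary with $i$. We take $m,n\ge1$, and $m\ge2$ if the third type occurs. The generalized Bayes rule for component $i$ is the best invariant rule of [20]. It has a constant risk $R^{(i)}$, which we assume finite.

In model $\gamma\subset\{1,\dots,d\}$, the parameter $\theta_i$ is unrestricted for $i\in\gamma$ and is the identity for $i\notin\gamma$. The minimax risk of this model is $R_\gamma=\sum_{i\in\gamma}R^{(i)}$. This follows from [20] under logarithmic moment conditions, and Appendix A recalls an argument that needs none.

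*Theorem 2:* Suppose that $\Gamma$ satisfies (2). Then, whatever the error densities, there is a procedure $q$ with

$$\sup_{\theta\in\Theta_\gamma}R_\gamma(\theta,q)=R_\gamma\qquad\text{for every }\gamma\in\Gamma .$$

It also satisfies (4) with $L=0$.

The proof rests on a bound for a single component. Let $K$ be the operator of Section II for that component, with the unordered sample of size $N$ as sufficient statistic. Let $\psi$ be the square root of the density of $(Z_1,\dots,Z_m)$, and put $a_t=\langle\psi,K^t\psi\rangle$.

*Lemma 2:* For every error density and every integer $t\ge1$,

$$a_t\le\min\Big\{1-\frac\delta{18},\ \Big(\frac{33}{\delta t}\Big)^{1/4}\Big\}.$$

*Proof:* Write $G$ for the group, $\nu$ for its prior, and $\mu(y)$ for the marginal.

*Coordinates.* Almost every sample $y$ determines an element $g(y)\in G$ with $g(\theta y)=\theta g(y)$. For the three types take $b=y_1$, or $\sigma=y_{11}$, or $(b,\sigma)=(y_1,\,y_{21}-y_{11})$, where $y_{j1}$ is the first coordinate of $y_j$. Identify $y$ with $(g,u)$, where $u=g^{-1}y$. If the errors have coordinates $(W,U)$, then $Y=(\theta W,U)$, and $W$ has a conditional density given $U$. By right invariance, $\mu(y)\,dy=\nu(dg)P_U(du)$. The same computation for $N$ observations completes the check of the assumptions of Section II.

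Let $\chi:G\to\mathbb R$ be the first coordinate of $b$ for the first type, and $\log|\sigma|$ for the other two. It is a homomorphism whose level sets are $\nu$-null. Define

$$v(g,u)=P\{\chi(W)\le\chi(g)\mid U=u\}.$$

Under the density $\psi^2$, the variable $v$ is uniform on $(0,1)$.

*A variance bound.* Let $h=F\sqrt\mu\in L^2$, and put $\mathcal E=\int\operatorname{Var}_\theta F(Y)\,\nu(d\theta)$. The function $\bar F$ is the $U$-statistic of order $m$ whose kernel is the symmetrization of $F$. Hoeffding's variance inequality [11] gives $\operatorname{Var}_\theta\bar F\le(m/N)\operatorname{Var}_\theta F$. By (3),

$$\langle h,(I-K)h\rangle=\int(\operatorname{Var}_\theta F-\operatorname{Var}_\theta\bar F)\,d\nu\ \ge\ \delta\,\mathcal E .\tag{8}$$

*A localization bound.* Let $W'$ be a conditionally independent copy of $W$ given $U$, and put $S=\operatorname{sign}(\chi(W)-\chi(W'))$. Ties aside, the quantity

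$$S\,[\operatorname{sign}(\chi(g)-\chi(W'))-\operatorname{sign}(\chi(g)-\chi(W))]$$

equals $2$ when $\chi(g)$ lies between $\chi(W)$ and $\chi(W')$, and $0$ otherwise. Its mean given $U$ is therefore $4v(1-v)$. Multiply it by $F^2(g,U)$ and integrate. Substituting $g=\theta W'$ in the first term and $g=\theta W$ in the second gives

$$4\int h^2v(1-v)\,dy=\mathbb E\int S\operatorname{sign}\chi(\theta)\,[F^2(\theta W',U)-F^2(\theta W,U)]\,\nu(d\theta).$$

Factor the bracket as a difference times a sum. The square of the difference has integral at most $2\mathcal E$, and the square of the sum has integral at most $4\|h\|^2$. The Cauchy–Schwarz inequality and (8) now give

$$\int h^2v(1-v)\,dy\le\|h\|\Big(\frac{\langle h,(I-K)h\rangle}{2\delta}\Big)^{1/2}.\tag{9}$$

*The two estimates.* For $h=\psi$ the left side of (9) is $1/6$. Hence $a_t\le a_1\le1-\delta/18$.

Next let $h$ be the spectral projection of $\psi$ onto $\{I-K\le\varepsilon\}$. Like $\psi$, it vanishes where $\mu=0$. Put $\omega(\varepsilon)=\|h\|^2=\langle h,\psi\rangle$. Since $\int\psi^2[v(1-v)]^{-1/2}dy=\pi$, two uses of the Cauchy–Schwarz inequality followed by (9) give

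$$\omega^2\le\pi\int h^2[v(1-v)]^{1/2}dy\le\pi\,\omega^{1/2}\Big(\int h^2v(1-v)\,dy\Big)^{1/2}\le\pi\,\omega\Big(\frac{\varepsilon}{2\delta}\Big)^{1/4}.$$

Consequently

$$a_t\le\int e^{-t\varepsilon}d\omega(\varepsilon)=\int_0^\infty te^{-t\varepsilon}\omega(\varepsilon)\,d\varepsilon\le\frac{\pi}{(2\delta t)^{1/4}}\int_0^\infty x^{1/4}e^{-x}dx .$$

The last integral is $0.9064\ldots$, so $a_t^4\le33/(\delta t)$. ∎

*Proof of Theorem 2:* Attach the index $i$ to the objects of Lemma 2, and let $\Pi_i$ be the orthogonal projection onto $\psi_i$. Let $T_\gamma$ consist of the unordered samples of the components in $\gamma$, each taken separately. Given $T_\gamma$, these components are permuted independently and the others are drawn afresh. Thus

$$K_\gamma=\bigotimes_{i\in\gamma}K_i\ \otimes\ \bigotimes_{i\notin\gamma}\Pi_i .$$

Let $H_\gamma$ be the space fixed by all $\Pi_i$ with $i\notin\gamma$, and let $C_{\gamma\gamma'}=\prod_{i\in\gamma\setminus\gamma'}\Pi_i$. If $u\in H_\gamma$ and $u'\in H_{\gamma'}$, then $u=C_{\gamma'\gamma}u$ and $u'=C_{\gamma\gamma'}u'$. These projections commute, so the identity required in Lemma 1 holds. Moreover

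$$\zeta(\gamma,\gamma')\le\sum_{t\ge1}\ \prod_{i\in\gamma\setminus\gamma'}a_{i,t}.\tag{10}$$

Condition (2) forces $j=|\gamma\setminus\gamma'|\ge12$. Use the second bound of Lemma 2 for twelve of the factors and the first bound for the rest:

$$\zeta(\gamma,\gamma')\le e^{-\delta(j-12)/18}\int_0^\infty\min\Big\{1,\Big(\frac{33}{\delta t}\Big)^3\Big\}dt\le\frac{49.5\,e^{2/3}}{\delta}\,e^{-\delta j/18}\le\frac{97}{\delta}\,e^{-\delta j/18}.$$

By (2), each row sum of $\zeta$ is at most $0.97$. Lemma 1 and Theorem 1 give a procedure with $R_\gamma(\theta,q)\le R_\gamma$ for all $\gamma$ and $\theta$. Its supremum over $\theta$ cannot be smaller than the minimax value. ∎

*Remark:* If the error densities are positive and $|\Gamma|\ge2$, no limit is needed. One may use (5) with $\lambda=1$, $L=0$, and

$$h=\sum_{t\ge0}A^t\Psi,\qquad A=\sum_\gamma K_\gamma,\qquad \Psi=\bigotimes_i\psi_i .$$

To see that $h$ is finite almost everywhere, note that (7) gives $I-sB^*B\ge0.03\bigoplus_\gamma(I-sK_\gamma)$ for $0<s<1$. Invert this inequality, evaluate it at $B^*\Psi$, and let $s\uparrow1$. The result is

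$$\sum_{t\ge1}\langle\Psi,A^t\Psi\rangle\le\frac1{0.03}\sum_\gamma\sum_{t\ge1}\prod_{i\in\gamma}a_{i,t}<\infty .$$

### A. Examples

- *Overlapping models.* Let $d$ be even. Two random subsets of size $d/2$ have $|\gamma\setminus\gamma'|<d/8$ with probability at most $e^{-d/16}$. Greedy selection therefore gives at least $e^{d/16}$ such subsets with all differences at least $d/8$. Any $\lfloor(\delta/100)e^{\delta d/144}\rfloor$ of them satisfy (2). If all components come from one family (Cauchy, uniform, or exponential, say), then the minimax risk over the union of these models is exactly the minimax risk of any one of them.

- *Normal location.* For unit normal errors, take the mean of the $N$ observations as sufficient statistic. The chain then moves $\sqrt m\,\bar Y$ by a normal step of variance $2\delta$ (see the proof of Theorem 3), so $a_t=(1+\delta t/2)^{-1/2}$. By (10), the price is zero if
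$$\sum_{\gamma'\ne\gamma}\ \sum_{t\ge1}(1+\delta t/2)^{-|\gamma\setminus\gamma'|/2}\le1\qquad\text{for every }\gamma .$$
For $n\ge m$ this covers any two models that each contain eight components absent from the other.

## IV. Minimax Rules for Normal Regression

Let $P_\gamma$ and $P_{\gamma'}$ be the orthogonal projections onto two subspaces. Let $M$ be the restriction of $P_\gamma(I-P_{\gamma'})P_\gamma$ to the first subspace, with eigenvalues $s_i^2\in[0,1]$. We measure separation by

$$s(\gamma,\gamma')=\sum_is_i ,$$

the sum of the sines of the angles from the first subspace to the second. For coordinate subspaces it equals $|\gamma\setminus\gamma'|$. Throughout, $\phi$ denotes a standard normal density.

*Lemma 3:* Let $K$ be convolution with $\mathcal N(0,2\Delta)$ on $L^2(\mathbb R^k)$, where $\Delta\ge\delta I$. Let $f(\xi)=\exp(-\kappa\,\xi^TM\xi/2)$ with $M$ as above, and let $s=\sum_i s_i$. If $0<b\le\sqrt{\delta\kappa/2}$ and $2<s_0\le s$, then

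$$\sum_{t\ge1}\|f^{1/2}K^tf^{1/2}\|\le\frac{2(1+b)^{s_0-s}}{b^2(s_0-1)(s_0-2)} .$$

*Proof:* Comparing Fourier multipliers, we may take $\Delta=\delta I$. In an eigenbasis of $M$ the operator is then a tensor product of one-dimensional operators. Factors with $s_i=0$ have norm at most one.

If $s_i>0$, let $f_i(x)=e^{-\kappa s_i^2x^2/2}$ and choose $\lambda>1$ with $\lambda-1/\lambda=s_i\sqrt{2t\delta\kappa}$. The function $g(x)=\exp\{-(\lambda^2-1)x^2/(4t\delta)\}$ satisfies $f_iK^tg=g/\lambda$. Schur's test with the positive function $g/f_i^{1/2}$ bounds the norm of this factor by $1/\lambda$. Also

$$\lambda\ge1+s_ib\sqrt t\ge(1+b\sqrt t)^{s_i}.$$

The series is therefore at most $(1+b)^{s_0-s}\int_0^\infty(1+b\sqrt t)^{-s_0}dt$, which is the stated bound. ∎

### A. General Designs

In model $\gamma$ let $Y_j=x_{j\gamma}^T\theta+Z_j$ for $j\le N$, with $\theta\in\mathbb R^{k_\gamma}$ and independent standard normal errors. Put $S_l(\gamma)=\sum_{j\le l}x_{j\gamma}x_{j\gamma}^T$, and assume that $S_m(\gamma)$ is nonsingular. By [20, Theorem 4], the uniform prior gives a minimax rule. Its constant risk is $R_\gamma=\frac12\log(|S_N(\gamma)|/|S_m(\gamma)|)$. Let $P_\gamma$ project $\mathbb R^m$ onto the span of the regressors of model $\gamma$.

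*Theorem 3:* Let $0<\delta<1$ be such that $S_m(\gamma)\le(1-\delta)S_N(\gamma)$ for every $\gamma$. If

$$\sum_{\gamma'\ne\gamma}e^{-\delta s(\gamma,\gamma')/8}\le\frac{\delta^2}5\qquad\text{for every }\gamma,$$

then one procedure is exactly minimax for every model in $\Gamma$.

*Proof:* Fix $\gamma$, and let $\hat\theta_l$ be the least squares estimate from the first $l$ observations. Take $T_\gamma=\hat\theta_N$. Use the orthogonal coordinates $\xi=S_m^{1/2}\hat\theta_m$ and $z=(I-P_\gamma)y$, and put $\xi_N=S_m^{1/2}\hat\theta_N$.

Under each $\theta$, the variables $\xi_N$, $\xi-\xi_N$, and $z$ are independent. The law of $\xi-\xi_N$ is $\mathcal N(0,\Delta)$, where $\Delta=I-S_m^{1/2}S_N^{-1}S_m^{1/2}\ge\delta I$. Integrating over $\theta$ shows that $\mu_\gamma(y)\propto\phi(z)$, and that $\xi_N\sim\mathcal N(\xi,\Delta)$ under $q_\gamma^*$. So $K_\gamma$ has its range in

$$H_\gamma=\{F(\xi)\sqrt{\phi(z)}:F\in L^2\},$$

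and acts on $F$ as convolution $K$ with $\mathcal N(0,2\Delta)$.

Put $\beta=\delta/5$ and $w_\gamma(y)=(1-\beta)^{k_\gamma/2}\exp(\beta|P_\gamma y|^2/2)$. Let $C_{\gamma\gamma'}$ be multiplication by $(w_{\gamma'}/w_\gamma)^{1/2}$. The identity in Lemma 1 is immediate. Also $\|C_{\gamma\gamma'}(F\sqrt\phi)\|^2=\int F^2f\,d\xi$, where $f(\xi)=\int(w_{\gamma'}/w_\gamma)\,\phi(z)\,dz$.

To evaluate $f$, write $|P_{\gamma'}y|^2-|P_\gamma y|^2=|z|^2-|(I-P_{\gamma'})y|^2$. Absorb $e^{\beta|z|^2/2}$ into the law of $z$, which changes its variance to $1/(1-\beta)$. Under the new law, $(I-P_{\gamma'})y$ is normal in $m-k_{\gamma'}$ dimensions. It has mean $E\xi$ and covariance $(I-EE^T)/(1-\beta)$, for a matrix $E$ with $E^TE=M$. The normal integral gives

$$f(\xi)=|I-\beta M|^{-1/2}\exp\Big\{-\frac{\beta(1-\beta)}2\,\xi^TM(I-\beta M)^{-1}\xi\Big\}\le e^{0.112\,\delta s}\exp\{-0.08\,\delta\,\xi^TM\xi\}.$$

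Here $s=s(\gamma,\gamma')$, and we used $1-\beta s_i^2\ge(4/5)^{\delta s_i}$.

Thus $C_{\gamma\gamma'}$ is bounded on $H_\gamma$, and

$$\|C_{\gamma\gamma'}K_\gamma^tC_{\gamma\gamma'}^*\|=\|K^{t/2}fK^{t/2}\|=\|f^{1/2}K^tf^{1/2}\| ,$$

which is monotone in $f$. The hypothesis forces $s\ge8$. Apply Lemma 3 with $\kappa=0.16\delta$, $b=0.28\delta$, and $s_0=8$. Since $1+b\ge1.28^\delta\ge e^{0.246\delta}$,

$$\zeta(\gamma,\gamma')\le\frac{2(1.28)^8}{42(0.28\delta)^2}\,e^{-0.134\,\delta s}\le\frac5{\delta^2}\,e^{-\delta s/8}.$$

Lemma 1 and Theorem 1 complete the proof. ∎

### B. One Code for All Sample Sizes

Now let $Y_1,Y_2,\dots$ be independent $\mathcal N(\theta,I_d)$. In model $\gamma$ the mean lies in a linear subspace $V_\gamma$ of dimension $k_\gamma$, with projection $P_\gamma$. Then $R_\gamma=(k_\gamma/2)\log(N/m)$. The conditions above become demanding when $n/N$ is small. In this setting that dependence can be removed.

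*Theorem 4:* Suppose that

$$\sum_{\gamma'\ne\gamma}e^{-s(\gamma,\gamma')/60}\le\frac14\qquad\text{for every }\gamma .$$

Then there is an estimator based on $X\sim\mathcal N(\theta,I_d)$ with $\mathbb E_\theta|\hat\theta-\theta|^2\le k_\gamma$ for all $\gamma$ and all $\theta\in V_\gamma$. There is also a sequence of one-step predictive densities whose products are exactly minimax for every model, every $m\ge1$, and every $n\ge1$.

*Proof:* The second assertion follows from the first by Lemma 5 of Appendix B. For the first, define

$$c_\gamma(x)=|(I-P_\gamma)x|^2-2(d-k_\gamma),$$

which is Mallows' criterion up to a constant. We claim that

$$\int\Big(4|\nabla h|^2+h^2\min_\gamma c_\gamma\Big)dx\ge0\tag{11}$$

for every smooth $h$ that decays, with its gradient, faster than any power.

*Splitting among the models.* Let $w_\gamma(x)\propto e^{-c_\gamma(x)/8}$ be probability weights with entropy $H(w)$, and put $h_\gamma=\sqrt{w_\gamma}\,h$. Expanding the gradients (the IMS localization formula [6]) shows that the left side of (11) equals

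$$\sum_\gamma\int\big(4|\nabla h_\gamma|^2+(c_\gamma-U)h_\gamma^2\big)dx,\tag{12}$$

where

$$U=\sum_\gamma w_\gamma|\nabla\log w_\gamma|^2+\Big(\sum_\gamma w_\gamma c_\gamma-\min_\gamma c_\gamma\Big).$$

We show that each term of (12) is nonnegative. Fix $\gamma$, and put $D_{\gamma'}=|(P_{\gamma'}-P_\gamma)x|^2$. The first part of $U$ is the variance of $P_{\gamma'}x/4$ when $\gamma'$ has law $w$, so it is at most $\frac1{16}\sum w_{\gamma'}D_{\gamma'}$. For every $\gamma$ we have

$$H(w)+\tfrac18\sum_{\gamma'}w_{\gamma'}(c_\gamma-c_{\gamma'})=\log(1/w_\gamma)\ge0.\tag{13}$$

Applied to the minimizing model, (13) bounds the second part of $U$ by $8H(w)$. Now let

$$\Lambda=\log\sum_{\gamma'}\exp\Big\{\frac{c_\gamma-c_{\gamma'}}{40}+\frac{D_{\gamma'}}{160}\Big\}.$$

Gibbs' inequality with the weights $w$, followed by (13), gives $\Lambda\ge\frac45H(w)+\frac1{160}\sum w_{\gamma'}D_{\gamma'}$. Hence $U\le10\Lambda$.

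*Directions orthogonal to $V_\gamma$.* Write $x=\xi+z$ with $\xi\in V_\gamma$ and $z\perp V_\gamma$. For $\gamma'\neq\gamma$ put $a=(I-P_{\gamma'})\xi$, so that $|a|^2=\xi^TM\xi$. Five times the exponent in $\Lambda$ equals

$$\tfrac5{32}|P_{\gamma'}z|^2-\tfrac3{32}|a|^2-\tfrac14\langle a,(I-P_{\gamma'})z\rangle-\tfrac14(k_{\gamma'}-k_\gamma).\tag{14}$$

Let $z$ be standard normal on $V_\gamma^\perp$, and let $M'$ be the compression of $P_{\gamma'}$ to that space. Then $\operatorname{tr}M'=\operatorname{tr}M+k_{\gamma'}-k_\gamma$. Absorbing the first term of (14) into the law of $z$ costs a factor

$$|I-\tfrac5{16}M'|^{-1/2}\le e^{\operatorname{tr}M'/4}.$$

The new precision matrix is at least $I-M'$, so under the new law $(I-P_{\gamma'})z$ has covariance at most $I$. The linear term therefore costs at most $e^{|a|^2/32}$. Altogether, the exponential of (14) has mean at most $\exp(\operatorname{tr}M/4-|a|^2/16)$. Minkowski's inequality in $L^5$ gives

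$$\mathbb E_ze^{U/2}\le\mathbb E_ze^{5\Lambda}\le(1+f(\xi))^5,\qquad f=\sum_{\gamma'\ne\gamma}f_{\gamma'},\qquad f_{\gamma'}(\xi)=\exp\Big\{\frac{s(\gamma,\gamma')}{20}-\frac{\xi^TM\xi}{80}\Big\}.$$

For fixed $\xi$ write $h_\gamma=g(z)\sqrt{\phi(z)}$. Integration by parts gives $\int(4|\nabla_zh_\gamma|^2+c_\gamma h_\gamma^2)\,dz=4\,\mathbb E_z|\nabla g|^2$. Gross's logarithmic Sobolev inequality [10] states that $\mathbb E_z[g^2\log(g^2/\mathbb E_zg^2)]\le2\,\mathbb E_z|\nabla g|^2$. By Gibbs' inequality, its left side is at least $\mathbb E_z[g^2U/2]-\mathbb E_zg^2\,\log\mathbb E_ze^{U/2}$. So the $\gamma$ term of (12) is at least

$$\int\big(4|\nabla_\xi h_\gamma|^2-10\,h_\gamma^2\log(1+f(\xi))\big)dx.\tag{15}$$

*Directions within $V_\gamma$.* Let $K$ be convolution with $\mathcal N(0,\frac45I)$ on $V_\gamma$. The hypothesis forces $s=s(\gamma,\gamma')\ge30$. Lemma 3 with $\delta=2/5$, $\kappa=1/40$, $b=0.07$, and $s_0=30$ gives

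$$\sum_{t\ge1}\|f_{\gamma'}^{1/2}K^tf_{\gamma'}^{1/2}\|\le4\,e^{s/20}(1.07)^{-s}\le4\,e^{-s/60}.$$

Summing (6) over $\gamma'$ shows that $K^{1/2}(1+f)K^{1/2}\le I$. Equivalently, $K\le(1+f)^{-1}$. The logarithm is operator monotone, so $\log(K+\eta)\le\log((1+f)^{-1}+\eta)$ for $\eta>0$. Since $\log K=\frac25\nabla^2$, letting $\eta\downarrow0$ gives

$$\int u^2\log(1+f)\,d\xi\le\tfrac25\int|\nabla u|^2d\xi .$$

Hence (15) is nonnegative, and (11) is proved.

*Passing to an estimator.* Take a finitely supported prior on pairs $(\gamma,\theta)$ with $\theta\in V_\gamma$, and let $h^2$ be the marginal density of $X$. By Brown's identity [4], the Bayes risk under squared error is $d-4\int|\nabla h|^2$. By (11) this is at most $d+\mathbb E\,c_\gamma(X)=\mathbb E\,k_\gamma$.

The separating hyperplane theorem now gives, for each $\eta>0$ and each finite set of pairs, an estimator with risk at most $k_\gamma+\eta$ at those pairs. Each such constraint defines a convex subset of $L^2(\phi;\mathbb R^d)$, which is closed by Fatou's lemma. A constraint at $\theta=0$ defines a bounded set. By weak compactness, one estimator satisfies all the constraints. ∎

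## V. Converse Analysis

We stay with the normal means of Section IV-B, and first show that separation cannot be dropped.

*Proposition 1:* Suppose that the list contains subspaces $V\ne V'$ with $\dim V-\dim(V\cap V')\le2$. Then $\tau>0$ for all $m,n\ge1$.

*Proof:* We may delete all other models. Exchanging the two if $V'\subset V$, we may also assume that $V'\not\subset V$.

We first remove $V_0=V\cap V'$. Give the $V_0$ component of $\theta$ the prior $\mathcal N(0,\sigma^2I)$. Factor a normalized procedure into a marginal for the $V_0$ part of $\tilde Y$ and a conditional for the rest. The average risk of the marginal is at least the Bayes risk

$$\frac{\dim V_0}2\log\frac{1+N\sigma^2}{1+m\sigma^2}.$$

Averaging the conditional over the $V_0$ parts of the data gives a procedure for the problem in $V_0^\perp$. By convexity its risk is no larger than the average risk of the conditional. Letting $\sigma\to\infty$ shows that $\tau$ is at least the price of the reduced problem. So assume that $V_0=\{0\}$ and $j=\dim V\le2$.

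Suppose that $\tau=0$. By Lemma 4, some $q$ attains it. Let $q^*$ be the uniform prior rule for $V$. If $q$ and $q^*$ differ on a set of positive measure, then $(q+q^*)/2$ has risk strictly below $(j/2)\log(N/m)$ everywhere on $V$. Reduction to the sample means in $V$ does not raise this risk. That is impossible for $j=0$. For $j=1,2$ it contradicts the admissibility of the uniform prior rule for a normal mean in these dimensions [5].

Hence $q=q^*$. But the risk of $q^*$ at $\theta$ is at least $\frac n2\operatorname{dist}(\theta,V)^2$, which is unbounded on $V'$. ∎

For orthogonal models the largest possible list can be determined to first order in the exponent. For $r>1$ define

$$u_r=\max\Big\{1-\frac1r,\ \frac{\log r}{r-1}\Big\},\qquad c(r)=u_r-\log\Big(u_r+\frac1r\Big).$$

Then $c(r)=1-1/r$ for $r\ge3$, and $c(r)\to1-\log2$ as $r\downarrow1$.

*Theorem 5:* Let $\Gamma$ consist of $\lfloor e^{ck/2}\rfloor$ mutually orthogonal subspaces of dimension $k$. Fix $c>0$ and $r=N/m$.

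1) If $c<c(r)$, then $\tau=0$ for all sufficiently large $k$.
2) If $c>c(r)$, then $\liminf_{k\to\infty}\tau/k>0$.
3) If $c<1-\log2$, then for all sufficiently large $k$ one sequential code is exactly minimax for every model and all $m,n\ge1$. This fails for every $c>1-\log 2$.

*Proof:* Put $J_c(x)=\min\{x,\ c+\log(1+x)\}$. The inequality $J_c(ru)-u\ge\log r$ holds exactly when

$$(r-1)u\ge\log r\quad\text{and}\quad c\ge u-\log(u+1/r).$$

The minimum of $u-\log(u+1/r)$ under the first constraint is $c(r)$. So if $c<c(r)$, the inequality fails for every $u\ge0$. If $c>c(r)$, it holds strictly for some $u$.

*Lower bound.* Let $c>c(r)$ and take such a $u$. Let $\gamma$ be uniform on $\Gamma$, and let $\theta\sim\mathcal N(0,(u/m)P_\gamma)$. The Bayes risk is the difference of mutual informations $I(\theta;Y,\tilde Y)-I(\theta;Y)$. Here

$$I(\theta;Y)\le\frac{ku}2,\qquad I(\theta;Y,\tilde Y)=\frac k2\log(1+ru)+I(\gamma;Y,\tilde Y).$$

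Let $L_\gamma$ be the likelihood ratio of the data given $\gamma$ against $\theta=0$. Given $\gamma=1$, the other ratios have mean one and are independent of $L_1$. Also $\log L_1$ is distributed as $\frac{ru}2\chi_k^2-\frac k2\log(1+ru)$. Jensen's inequality gives

$$I(\gamma;Y,\tilde Y)\ge\mathbb E\log\frac{|\Gamma|L_1}{L_1+|\Gamma|}\ge\mathbb E\min\{\log|\Gamma|,\log L_1\}-\log2 .$$

The Bayes risk is therefore at least $\frac k2(J_c(ru)-u)-O(\sqrt k)$. This proves 2), and letting $r\downarrow1$ gives the last sentence of 3).

*Upper bound.* Choose $0<t<t_1$ with $c<t-\log(1+t)$, and put $c_1=t_1-\log(1+t_1)$. Given $X\sim\mathcal N(\theta,I)$, select the model that maximizes $|P_\gamma X|^2$. If the maximum is at most $(1+t)k$, estimate $\theta$ by zero. Otherwise use the James–Stein estimate

$$\hat\theta_\gamma=\Big(1-\frac{k-2}{|P_\gamma X|^2}\Big)P_\gamma X .$$

Let $\rho(\theta)$ be the squared error risk of this estimator. Take $\theta\in V_1$, and put $x=|\theta|^2/k$ and $Z=\max_{\gamma\ne1}|P_\gamma X|^2$. Below, $a$ and $C$ are positive constants that depend only on $c,t,t_1$ and may change from line to line.

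By Chernoff's bound, for $v\ge t$,

$$P\{Z>(1+v)k\}\le e^{-k(v-\log(1+v)-c)/2}\le e^{-ak(1+v)} .$$

In particular $\mathbb EZ^2\le Ck^2$. A wrong model is used only on the event $\mathcal W=\{Z>\max((1+t)k,\,|P_1X|^2)\}$. Its probability is at most $Ce^{-ak(1+x)}$. For $x\le4(1+t)$ this follows from the display with $v=t$. For larger $x$, use the display with $1+v=x/4$, together with $P\{|P_1X|<|\theta|/2\}\le e^{-kx/8}$. On $\mathcal W$ the loss is at most $kx+Z$. By the Cauchy–Schwarz inequality, $\mathcal W$ contributes at most $Ck(1+x)e^{-ak(1+x)}$ to the risk.

Off $\mathcal W$, the estimate is $\hat\theta_1$ if $|P_1X|^2>(1+t)k$, and zero otherwise. Uniformly for $x\le t_1$, the law of large numbers gives $|\hat\theta_1-\theta|^2/k\to x/(1+x)$ in probability. Whenever $\hat\theta_1$ is used, $|\hat\theta_1-\theta|\le|P_1X|+|\theta|$, which gives uniform integrability. Hence $\rho(\theta)/k\le x+o(1)$ uniformly for $x\le t_1$.

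For $x>t_1$, choose $\lambda>0$ with $(1+t)(1+\lambda)<1+t_1$. Chernoff's bound gives

$$P\{|P_1X|^2\le(1+t)k\}\le\exp\Big\{\frac{k\lambda}2\Big(1+t-\frac{1+x}{1+\lambda}\Big)\Big\}\le e^{-ak(1+x)} .$$

The risk formula of [12] and Jensen's inequality bound the risk of $\hat\theta_1$ by $k-(k-2)^2/(k-2+kx)$. So

$$\rho(\theta)\le k-\frac{(k-2)^2}{k-2+kx}+Ck(1+x)e^{-ak(1+x)} .$$

For large $k$ the last term is smaller than the subtracted one, for all $x$ at once. We have shown that, uniformly,

$$\frac{\rho(\theta)}k\le\begin{cases}x+o(1),&x\le t_1,\\[2pt] \min\{1,\ x/(1+x)+o(1)\},&x>t_1.\end{cases}\tag{16}$$

If $c<1-\log2$, we can take $t_1<1$. Then $\rho\le k$ on every model, and Lemma 5 proves the rest of 3).

If $c<c(r)$, take $c_1<c(r)$ and put $u=m|\theta|^2/k$. For $u>t_1$, Lemma 5 and (16) give predictive risk at most $\frac k2\log r$. For $u\le t_1$, note that the right side of (16) is at most $xJ_{c_1}'(x)+o(1)$ for $x\neq t_1$. So the predictive risk is at most $\frac k2(J_{c_1}(ru)-u+o(1))$. The maximum of $J_{c_1}(ru)-u$ over $[0,t_1]$ is strictly less than $\log r$. This proves 1). ∎

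## VI. Discussion and Conclusion

The exact minimax risk of a location, scale, or regression model can often be attained with no knowledge of which model on a long list is in force. Two models are hard to tell apart only near their intersection, and there shrinkage can reduce the risk by enough to pay for the confusion. For orthogonal normal models of dimension $k$ with $n\ge2m$, up to $\frac k2\cdot\frac nN$ nats of model description, to first order, are absorbed in this way.

We have not found the value of (1) for every list. Nested lists and the list of all subsets fall outside our conditions, and for normal means Proposition 1 shows that their price is positive. The constants in Theorems 2–4 are not optimized. Dependent errors, and regression models that share an unknown variance, are not covered. We also do not know whether $\delta$ can be removed from (2) for general error densities, as Theorem 4 does for the normal.

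## Appendix A

We record two standard arguments.

*Lemma 4:* For any sequence of procedures $q_j$ there is a procedure $q$ such that, for all $\gamma$ and $\theta$,

$$R_\gamma(\theta,q)\le\limsup_jR_\gamma(\theta,q_j),\qquad \mathbb E_{\gamma,\theta}[q_\gamma^*/q]\le\limsup_j\mathbb E_{\gamma,\theta}[q^*_\gamma/q_j].$$

*Proof:* Komlós's theorem [16] says that a sequence bounded in $L^1$ of a probability space has a subsequence whose Cesàro means converge almost surely. Apply it to $q_j(\tilde y|y)/\phi(\tilde y)$ under the density $\phi(y)\phi(\tilde y)$. By Fatou's lemma the limit $q$ of the means of the $q_j$ is a procedure.

Both functionals are convex, and both are lower semicontinuous under almost sure convergence. For the second this is Fatou's lemma. For the risk, Fatou's lemma applies because every procedure $q'$ has $\mathbb E_{\gamma,\theta}[q'/p_\gamma]\le1$, which makes the negative parts of $\log(p_\gamma/q')$ uniformly integrable. ∎

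Next we check that $R_\gamma=\sum_{i\in\gamma}R^{(i)}$ in Section III, by the classical truncation of Haar measure (cf. [13], [20]). Consider one component, with identity $e$. For $S\subset G$, let $q_S$ be the Bayes rule for $\nu$ restricted to $S$. Left translation multiplies $\nu$ by a constant, so $R(\theta,q_S)=R(e,q_{\theta^{-1}S})$.

Let compact sets $C_j$ increase to $G$. Take

$$S_j=\{|\log|\sigma||\le l_j,\ |b|\le e^{2l_j}\},$$

omitting any absent coordinate. For $l_j$ large enough, all but a fraction $1/j$ of the points $\theta\in S_j$ satisfy $\theta C_j\subset S_j$. If $B_j$ is the Bayes risk for $S_j$, then some such point $\theta_j$ has

$$R(e,q_{\theta_j^{-1}S_j})\le\frac{B_j}{1-1/j}.$$

Since $\theta_j^{-1}S_j\supset C_j$, these rules converge almost surely to $q^*$. Lower semicontinuity gives $\liminf_jB_j\ge R^{(i)}$. Bayes risks add under independent priors, so no procedure in model $\gamma$ has maximum risk below $\sum_{i\in\gamma}R^{(i)}$. That sum is the constant risk of $q_\gamma^*$.

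## Appendix B

The following is a plug-in form of the known relation between predictive and quadratic risk [5].

*Lemma 5:* Let $\hat\theta(X)$, with $X\sim\mathcal N(\theta,I_d)$, have squared error risk $\rho(\theta)$, where $\rho(0)<\infty$. Then there are one-step predictive densities $q(y_{j+1}|y_1,\dots,y_j)$, $j\ge1$, whose product over $m\le j<N$ has risk at most

$$\frac12\int_m^N\rho(\sqrt t\,\theta)\,\frac{dt}t$$

for all $\theta$ and all $m,n\ge1$.

*Proof:* Realize $Y_j$ as $B_j-B_{j-1}$, where $B_t=\theta t+W_t$ and $W$ is a standard Brownian motion. Put $\hat\theta_t=\hat\theta(B_t/\sqrt t)/\sqrt t$, and define

$$L_j=\exp\Big\{\int_j^{j+1}\hat\theta_t\cdot dB_t-\frac12\int_j^{j+1}|\hat\theta_t|^2dt\Big\},$$

$$q(Y_{j+1}|Y_1,\dots,Y_j)=\phi(Y_{j+1})\,\mathbb E_0[L_j\mid Y_1,\dots,Y_{j+1}].$$

Under $\theta=0$ the stochastic exponential is a supermartingale, so $q$ integrates to at most one. Given the $Y$'s, the law of the path does not depend on $\theta$. By Jensen's inequality, the risk of step $j$ is at most

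$$\mathbb E_\theta\big[\theta\cdot Y_{j+1}-\tfrac12|\theta|^2-\log L_j\big]=\frac12\int_j^{j+1}\mathbb E_\theta|\hat\theta_t-\theta|^2dt$$

whenever the right side is finite. The integrand equals $\rho(\sqrt t\,\theta)/t$. Summing over $j$ completes the proof. ∎
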